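# How Many Levels Does Efficient-Adam Need? A Tight Trade-off Between Bit Width and Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient-Adam exchanges quantized Adam updates, with error feedback in both directions. It is known to reach an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations with a fixed alphabet of $O(\log\log(1/\varepsilon))$ bits per coordinate. We ask what a smaller alphabet costs. When Adam's stabilizing constant $v_0$ is small, the cost is the largest ratio between neighboring levels of the alphabet. Consequently, the best $b$-bit alphabet needs $\tilde\Theta(\varepsilon^{-2-2^{1-b}})$ iterations. One bit gives $\varepsilon^{-3}$, two bits give $\varepsilon^{-5/2}$, and each further bit halves the excess exponent. The lower bound holds in dimension two, for every learning rate and every number of workers. We also show that the double logarithm is caused by the stabilizer rather than by the accuracy. To retain the full-precision guarantee at all accuracies, $(1+o(1))\log_2\log(1/v_0)$ bits are necessary and sufficient.

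## I. Introduction

Consider $N$ workers and a server that jointly solve

$$\min_{x\in\mathbb R^d}\ F(x)=\mathbb E_\xi[f(x,\xi)],\tag{1}$$

with $F$ smooth and possibly nonconvex. In the Efficient-Adam method of Chen, Shen, Liu and Luo [1], every worker quantizes its own Adam update [2], and the server quantizes the average. Each machine adds its rounding error to its next input.

A distinctive point of [1] is its insistence that a real quantizer has finitely many outputs. Its bit complexity is obtained by rounding each coordinate to a signed power of two, with no scale factor attached. About $\log(1/\varepsilon)$ such levels preserve the iteration bound of full-precision Adam.

Are that many levels needed? Adam normalizes its updates and error feedback discards nothing, so one might expect a single bit to suffice. The obstacle is that Adam's updates come in bursts of every size. A burst that falls between two distant levels accumulates in the error buffer and is released as a long step, across ground where no gradient has been evaluated. A burst above the top level leaves a backlog that can carry the iterate uphill. We show that these two effects determine the complexity. Our contributions are as follows.

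- We bound the iteration complexity for an arbitrary set of levels. The bound is linear in the largest multiplicative gap of the set, although quantization is applied twice.
- For small $v_0$, we prove a corresponding lower bound for each individual set of levels.
- We obtain the exact exponent $2+2^{1-b}$ for every bit width $b$. Geometric levels attain it, whereas evenly spaced levels need $\tilde\Theta(\varepsilon^{-2}+2^{-b}\varepsilon^{-3})$ iterations.
- We determine, up to an additive constant, the bit width that retains the full-precision guarantee. It does not grow as $\varepsilon\to0$.

## II. Related Work

**Table I.** Iterations of Efficient-Adam with fixed alphabets. The tilde hides a factor $\ell^2$, where $\ell=\log(e/v_0)$.

| Result | Bits per coordinate | Stabilizer | Upper bound | Lower bound |
|---|---|---|---|---|
| Chen et al. [1] | $O(\log\log(1/\varepsilon))$ | fixed | $\tilde O(\varepsilon^{-2})$ | none |
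| Corollary 1 | $1$ | $v_0\ge\varepsilon^{2/3}$ | $\tilde O(\varepsilon^{-2})$ | none |
| Corollary 1 | $b$, best levels | $v_0\le\varepsilon^3$ | $\tilde O(\varepsilon^{-2-2^{1-b}})$ | matching |
| Corollary 2 | $b$, even spacing | $v_0\le\varepsilon^3$ | $\tilde O(\varepsilon^{-2}+2^{-b}\varepsilon^{-3})$ | matching |

Error feedback was used for one-bit SGD by Seide et al. [3], analyzed by Karimireddy et al. [4], and applied to both links by Zheng et al. [5]. Adam-type versions appear in [6], [7]. These analyses assume a contractive compressor, which cannot have a finite range, and the Adam-type bounds are polynomial in the inverse stabilizer. Tang et al. [8] study floating-point Adam in the absence of overflow and underflow. The closest result is [1, Theorem 1]. For rounding toward zero on levels of ratio $\rho$, it pays a factor of order $\rho^2$ in both the rate and the error floor. We pay $\rho$ in the rate only, and show that this is unavoidable.

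The lower bounds of Huang et al. [9] and the tight analyses of Berg Thomsen et al. [10] concern the worst compressor in a class, so they do not limit a well-designed alphabet. Information-theoretic bounds [11], [12] concern the number of bits relative to the dimension. Nearest in spirit is the work of Mayekar and Tyagi [11] on convex problems with heavy-tailed gradients and no error feedback. They quantize the gradient norm with $O(\log\log T)$ bits using geometric ranges, and prove that uniform quantization needs $\Omega(\log T)$ bits. In our setting the gradients are bounded, the wide range is created by Adam itself, and the lower bound covers nonuniform levels too. Geometric levels are also classical in quantized control [13].

Our proofs use several known devices: virtual iterates [4], a predictable substitute for the second moment and a logarithmic bound on the squared updates [1], [14], the backlog estimates of network calculus [15], and the Hardy–Littlewood maximal inequality [16]. Building a hard objective around a precomputed trajectory follows Drori and Shamir [17].

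## III. Preliminaries

We adopt the problem class of [1], with its constants set to one.

**Assumption 1.** $\nabla F$ is $1$-Lipschitz and $F(x_1)-\inf F\le1$. The stochastic gradient $g=\nabla_xf(x,\xi)$ is unbiased and satisfies $\|g\|\le1$. Samples are i.i.d. across workers and iterations.

A *level set* is a set $M=\{h_1<\dots<h_K\}\subset(0,1]$, with $h_2\ge2h_1$ if $K\ge2$. We write $\lfloor z\rfloor_M$ for the largest level not exceeding $z$, or $0$ if there is none.

**Definition 1.** A *rounding map* on $M$ is a Borel map $Q:\mathbb R\to\mathbb R$ with $Q\circ Q=Q$ and $yQ(y)\ge0$, such that:

1. if $|y|<h_1$, then $Q(y)\in\{0,\pm h_1\}$;
2. if $|y|\ge h_1$, then $|Q(y)|$ is either $\lfloor|y|\rfloor_M$ or a level nearest to $|y|$.

It is *truncating* if the first choice in item 2 is always made. It uses *$b$ bits* if it takes at most $2^b$ values.

A $b$-bit map has $K\le2^{b-1}$. Equality is possible for a truncating map that omits the value $0$.

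**Example 1.** The one-bit map $h\operatorname{sign}(y)$, with $\operatorname{sign}(0)=1$, is truncating. The power-of-two quantizer of [1, Example 2], with levels at most one, is a rounding map.

**Definition 2.** For $0<r\le1$, the *gap* of $M$ above $r$ is

$$\rho_M(r)=\sup_{r\le z\le1}\frac{z}{\lfloor z\rfloor_M}\in[1,\infty].$$

The gap is infinite if $h_1>r$. Otherwise it is the largest of $1/h_K$ and the ratios $h_{k+1}/h_k$ with $h_{k+1}>r$.

## IV. Efficient-Adam on a Fixed Alphabet

We recall the method and parameter schedule of [1]. Fix $\beta\in[0,1)$ and $\theta\in(0,1)$. Choose a horizon $T$ and a learning rate $\eta>0$, and put $\lambda=\theta/T$. All second moments start at $v_0\in(0,1]$, which is called $\epsilon$ in [1]. Momenta and errors start at zero. Operations are coordinatewise, and a bar denotes an average over workers.

In iteration $t$, worker $i$ samples $g_t^{(i)}$ at $x_t$ and computes

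$$v_t^{(i)}=(1-\lambda)v_{t-1}^{(i)}+\lambda\big[g_t^{(i)}\big]^2,\qquad m_t^{(i)}=\beta m_{t-1}^{(i)}+(1-\beta)g_t^{(i)},\qquad u_t^{(i)}=\frac{m_t^{(i)}}{\sqrt{v_t^{(i)}}},$$

$$\delta_t^{(i)}=Q\big(e_t^{(i)}+\eta u_t^{(i)}\big),\qquad e_{t+1}^{(i)}=e_t^{(i)}+\eta u_t^{(i)}-\delta_t^{(i)}.$$

The server receives the $\delta_t^{(i)}$ and broadcasts $\tilde\delta_t$, where

$$\tilde\delta_t=Q(e_t+\bar\delta_t),\qquad e_{t+1}=e_t+\bar\delta_t-\tilde\delta_t,\qquad x_{t+1}=x_t-\tilde\delta_t.$$

Using the criterion of [1], we call $(Q,\eta,T)$ *$\varepsilon$-accurate* if

$$\mathcal R:=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|^2\le\varepsilon$$

on every problem satisfying Assumption 1.

### A. Complexity Analysis

Throughout, $c,C,B,\varepsilon_0$ and their indexed versions are positive constants depending only on $d,\beta,\theta$. The values of $c$ and $C$ may change between occurrences. For $\varepsilon\in(0,1]$, put

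$$\ell=\log(e/v_0),\qquad\kappa=\varepsilon(\varepsilon+\sqrt{v_0}).$$

**Theorem 1.** *There is a constant $B\ge2$ with the following property. Let $Q$ be a truncating map on $M$, and let $r=\sqrt{\kappa/(B\ell)}$. If*

$$T\ge B\left(\frac{\ell^2}{\varepsilon^2}+\frac{\ell\,\rho_M(r)}{\kappa}\right)\quad\text{and}\quad\eta=\frac8{\varepsilon T},$$

*then $(Q,\eta,T)$ is $\varepsilon$-accurate for every $N$.*

**Theorem 2.** *Let $d\ge2$ and $\varepsilon\le\varepsilon_0$, and let $Q$ be any rounding map on $M$. If $(Q,\eta,T)$ is $\varepsilon$-accurate for some $N$ and some $\eta>0$, then*

$$T\ge\min\left\{\frac1{v_0},\ \frac{c\,\rho_M(C\varepsilon)}{\varepsilon^2}\right\}.$$

**Remark 1.** The term $\ell^2\varepsilon^{-2}$ is the guarantee of [1] without quantization. Since $\kappa\ge\varepsilon^2$, the two theorems identify the gap as the slowdown factor when $v_0$ is small. In particular, subdividing the intervals between consecutive powers of two cannot improve the order of the complexity.

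For the corollaries, fix $d\ge2$ and any $N$. Let $T_b(\varepsilon,v_0)$ be the least horizon of an $\varepsilon$-accurate triple whose rounding map uses $b$ bits.

**Corollary 1.** *For all $b\ge1$,*

$$T_b(\varepsilon,v_0)\le C\ell^2\big(\varepsilon^{-2}+\kappa^{-1-2^{-b}}\big).$$

*Thus one bit gives $O(\ell^2\varepsilon^{-2})$ iterations if $v_0\ge\varepsilon^{2/3}$. If $v_0\le\varepsilon^3$ and $\varepsilon\le\varepsilon_0$, then*

$$c\,\varepsilon^{-2-2^{1-b}}\le T_b(\varepsilon,v_0)\le C\ell^2\,\varepsilon^{-2-2^{1-b}}.$$

**Corollary 2.** *Let $v_0\le\varepsilon^3$ and $\varepsilon\le\varepsilon_0$. If only level sets $\{h,2h,\dots,Kh\}$ are allowed, the least horizon with $b$ bits lies between $c$ and $C\ell^2$ times $\varepsilon^{-2}+2^{-b}\varepsilon^{-3}$.*

For example, four bits give the exponent $17/8$ with geometric levels and the exponent $3$ with evenly spaced levels.

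**Corollary 3.** *Fix a sufficiently large constant $C_*$. Let $b^*(v_0)$ be the least $b$ such that $T_b(\varepsilon,v_0)\le C_*\ell^2\varepsilon^{-2}$ for all $\varepsilon\in(0,1]$. As $v_0\to0$,*

$$b^*(v_0)=\log_2\frac{\ell}{\log\ell}+O(1).$$

For a fixed stabilizer, this removes the factor $\log\log(1/\varepsilon)$ from the bit complexity in [1]. For $v_0=\varepsilon^3$, Corollary 1 shows that the factor is necessary.

## V. Conclusion

With a small stabilizer, the worst-case cost of a fixed alphabet in Efficient-Adam is its largest multiplicative gap. This gives the exact complexity exponent at every bit width.

The lower bound concerns the schedule of [1], which has no bias correction, with the same deterministic scalar rounding on both links. It does not cover transmitted scale factors, stochastic rounding, or other schedules. We have not determined the sharp dependence on $d$ and $\ell$, or the sharp exponent when $v_0\gg\varepsilon^3$.

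## Appendix A. Proof of the Upper Bound

**Notation 1.** Let $\mathbb E_t$ be expectation conditional on the samples before iteration $t$. Put $s=\sqrt{v_0}$ and $\rho=\rho_M(r)<\infty$. For each worker, with $u_0=0$, define

$$w_t=\frac{u_t-\beta u_{t-1}}{1-\beta},\qquad\omega_t=\mathbb E_tw_t.$$

For a real sequence $a$, extended by zero to indices $t\le0$, define the seminorm

$$\mathcal M_ta=\max_{n\ge1}\frac{|a_{t-n+1}+\dots+a_t|}{n+\rho}.$$

The lemmas below concern one coordinate of one machine. Since $(1-\lambda)^T\ge1-\theta$, for $0\le k\le t\le T$ we have

$$(1-\theta)v_k\le v_t\le1,\qquad\frac cT\sum_{j\le t}g_j^2\le v_t\le v_0+\frac1T\sum_{j\le t}g_j^2.\tag{2}$$

**Lemma 1.** *On every sample path, $|u_t|\le C/s$ and $\sum_t(u_t^2+w_t^2)\le CT\ell$.*

*Proof.* The first bound follows from (2) and $|m_t|\le1$. Next,

$$\sum_t\frac{\lambda g_t^2}{v_t}=\sum_t\Big(1-\frac{(1-\lambda)v_{t-1}}{v_t}\Big)\le\sum_t\log\frac{v_t}{(1-\lambda)v_{t-1}}\le\log\frac1{(1-\theta)v_0}.$$

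By (2), $|u_t|\le C\sum_{k\le t}(1-\beta)\beta^{t-k}|g_k|/\sqrt{v_k}$. Convolution with probability weights does not increase a sum of squares, so $\sum_tu_t^2\le CT\ell$. The bound for $w$ follows from its definition. ∎

**Lemma 2.** *With $D_t=\mathbb E_tg_t$,*

$$2D_t\omega_t\ge D_t^2+cs\,\omega_t^2-CT^{-1/2}\,\mathbb E_t(u_t^2+u_{t-1}^2).$$

*Proof.* The number $\sigma_t=\sqrt{(1-\lambda)v_{t-1}+\lambda}$ is known before iteration $t$, and $\max\{\sqrt\lambda,cs\}\le\sigma_t\le1$. Both $v_t$ and $v_{t-1}$ lie in $[\sigma_t^2-\lambda,\sigma_t^2]$. The momentum recursion gives

$$(1-\beta)(\sigma_tw_t-g_t)=(\sigma_t-\sqrt{v_t})u_t-\beta(\sigma_t-\sqrt{v_{t-1}})u_{t-1}.$$

Hence $(\sigma_t\omega_t-D_t)^2\le C\lambda^2\sigma_t^{-2}\mathbb E_t(u_t^2+u_{t-1}^2)$. Now use $\lambda^2\sigma_t^{-3}\le\sqrt\lambda$ in the identity

$$2D_t\omega_t=\frac{D_t^2}{\sigma_t}+\sigma_t\omega_t^2-\frac{(\sigma_t\omega_t-D_t)^2}{\sigma_t}.\qquad∎$$

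The next lemma shows that one stage of error feedback increases $\mathcal M_t$ by only a constant factor. This is why two stages do not square the gap.

**Lemma 3.** *Let $Q$ be truncating. Let $e_1=0$, $o_j=Q(e_j+a_j)$ and $e_{j+1}=e_j+a_j-o_j$. Fix $t$, and suppose $\mathcal M_ta\le\mu$ with $r\le\rho\mu\le1$. Then $|e_{t+1}|\le3\rho\mu$ and $\mathcal M_to\le7\mu$.*

*Proof.* The level $h=\lfloor\rho\mu\rfloor_M$ satisfies $\mu\le h\le\rho\mu$. For every real $y$ we have $y-Q(y)\le\max\{h,y-h\}$. Indeed, $Q(y)\ge h$ if $y\ge h$; the error is at most $h$ if $-h_1<y<h$; and it is nonpositive if $y\le-h_1$. By induction,

$$e_{j+1}\le h+\max_{0\le k\le j}\sum_{l=k+1}^j(a_l-h).$$

Take $j=t-n$ with $0\le n\le t$. Writing the sum of the $a_l$ as a difference of two sums ending at $t$ gives

$$\sum_{l=k+1}^ja_l\le\mu(j-k)+2\mu(n+\rho).$$

Thus $e_{t-n+1}\le3\mu(n+\rho)$. The same argument bounds $-e_{t-n+1}$. The case $n=0$ is the first claim. The second follows from

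$$\sum_{l=t-n+1}^to_l=\sum_{l=t-n+1}^ta_l+e_{t-n+1}-e_{t+1}.\qquad∎$$

**Lemma 4.** $\ \mathbb E\sum_t(\mathcal M_tu)^2\le C\,\mathbb E\sum_t\omega_t^2+CT\ell/\rho$.

*Proof.* We have $\mathcal M_tu\le\sum_{k\ge0}(1-\beta)\beta^k\mathcal M_{t-k}w$, so it suffices to treat $w$. Write $w=\omega+\chi$, where $\chi$ is a martingale difference sequence.

The discrete Hardy–Littlewood inequality [16] states that

$$\sum_t\max_{n\ge1}\Big(\frac1n\sum_{k=t-n+1}^t|a_k|\Big)^2\le4\sum_ta_t^2.$$

It gives $\sum_t(\mathcal M_t\omega)^2\le4\sum_t\omega_t^2$.

For $\chi$, group the window lengths dyadically:

$$(\mathcal M_t\chi)^2\le\sum_{j\ge0}\frac4{4^j\rho^2}\max_{n\le2^j\rho}\Big|\sum_{k=t-n+1}^t\chi_k\Big|^2.$$

Each inner sum is a difference of two partial sums in the window of length $\lfloor2^j\rho\rfloor$ ending at $t$. By Doob's inequality, the expected maximum is at most $16$ times the sum of $\mathbb E\chi_k^2$ over that window. Each index lies in at most $2^j\rho$ such windows. Therefore

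$$\mathbb E\sum_t(\mathcal M_t\chi)^2\le\frac{128}\rho\,\mathbb E\sum_tw_t^2,$$

and Lemma 1 finishes the proof. ∎

**Proof of Theorem 1.** In this proof the constants $c,C$ do not depend on $B$. Put $\Gamma=(\varepsilon+s)/\ell$. The hypotheses give

$$\rho\eta\le8\Gamma/B,\qquad r^2=\varepsilon\Gamma/B,\qquad\ell(\eta+T^{-1/2})\le9\varepsilon/\sqrt B.\tag{3}$$

*Step 1: the buffers.* We claim that $\rho\eta\,\mathcal M_tu^{(i)}\le C/\sqrt B$ in every coordinate, on every path. If $s\ge\varepsilon$, this follows from $\rho\eta\le16s/B$ and $\mathcal M_tu^{(i)}\le C/s$. If $s<\varepsilon$, Lemma 1 and Cauchy–Schwarz give $(\mathcal M_tu^{(i)})^2\le CT\ell/\rho$. Hence

$$(\rho\eta\,\mathcal M_tu^{(i)})^2\le C(\rho\eta)(\eta T\ell)\le C\cdot\frac{16\varepsilon}{B\ell}\cdot\frac{8\ell}\varepsilon,$$

which proves the claim.

For large $B$, the numbers $\mu^{(i)}=\eta\mathcal M_tu^{(i)}+r/\rho$ therefore satisfy $r\le\rho\mu^{(i)}\le1/7$. Apply Lemma 3 to worker $i$ with $\mu^{(i)}$. It follows that $\mathcal M_t\bar\delta\le7\bar\mu$, so the lemma also applies to the server with $7\bar\mu$. The total error $S_t=e_t+\frac1N\sum_ie_t^{(i)}$ thus satisfies, coordinatewise,

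$$|S_{t+1}|\le24\Big(r+\frac{\rho\eta}N\sum_i\mathcal M_tu^{(i)}\Big).\tag{4}$$

*Step 2: descent.* Define $z_t=x_t-S_t-\frac{\beta\eta}{1-\beta}\bar u_{t-1}$. Then $z_1=x_1$, the point $z_t$ is known before iteration $t$, and $z_{t+1}=z_t-\eta\bar w_t$. Put

$$\Omega^2=\frac1{NT}\sum_{i,t}\mathbb E\|\omega_t^{(i)}\|^2,\qquad E^2=\frac1T\sum_t\mathbb E\|z_t-x_t\|^2.$$

Lemmas 1 and 4 and inequality (4) give $\Omega^2\le C\ell$ and $E\le C(r+\rho\eta\Omega+\eta\sqrt{\rho\ell})$. Consequently,

$$E\Omega\le C(r\Omega+\rho\eta\Omega^2+\eta\ell).$$

Sum the smoothness inequality along $z_t$, and replace $\nabla F(z_t)$ by $\nabla F(x_t)$. This yields

$$\frac1T\sum_t\mathbb E\langle\nabla F(x_t),\bar\omega_t\rangle\le\frac1{\eta T}+E\Omega+C\eta\ell.$$

By Lemmas 1 and 2, the left side is at least $\frac12\mathcal R+cs\Omega^2-C\ell T^{-1/2}$. Since $\Omega^2\le C\ell$ and $\ell\ge1$, there is $c_0>0$, independent of $B$, with $c_0\Gamma\Omega^2\le cs\Omega^2+\varepsilon/8$. Using (3) and $r\Omega\le(\varepsilon+\Gamma\Omega^2)/\sqrt B$, we obtain

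$$\frac12\mathcal R+c_0\Gamma\Omega^2\le\frac\varepsilon4+\frac C{\sqrt B}\big(\varepsilon+\Gamma\Omega^2\big).$$

For large $B$ this gives $\mathcal R\le\varepsilon$. ∎

## Appendix B. Proof of the Lower Bound

Throughout this appendix, $(Q,\eta,T)$ is $\varepsilon$-accurate, $v_0\le1/T$, and $\varepsilon$ is sufficiently small. The plan is to make quantization raise the objective through a noiseless coordinate. A second, noisy coordinate then has a long slope to descend, on which the gradient stays large.

**Notation 2.** Start at $x_1=0$, and call the first two coordinates $p$ and $q$. Put

$$\gamma=5\sqrt\varepsilon\le\frac1{128},\qquad\bar\varepsilon=\varepsilon+\sqrt{\varepsilon\log(eT)/T}\le2\sqrt\varepsilon.$$

For a uniform sign $\xi$, consider

$$f(x,\xi)=\phi(p)+R(p)\big(2+\sin(\gamma q/H)\big)+\xi q/2.\tag{5}$$

Call $(\phi,R,H)$ *admissible* if:

- $H\ge1/16$ and $0\le R\le H$;
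- $\phi'$ and $R'$ are $\frac1{16}$-Lipschitz and bounded in absolute value by $\frac1{16}$;
- $\phi(0)+2R(0)-\inf(\phi+R)\le1$.

Assumption 1 then holds. Indeed, $|\partial_pf|\le1/4$ and $|\partial_qf|\le1/2+\gamma$, and each partial derivative of $F$ is $\frac14$-Lipschitz in each of $p$ and $q$.

An admissible triple is a *lift* if the run on (5) satisfies $R(p_t)=H$ for all $T/2<t\le T$, almost surely.

We will use one general property of error feedback. If a stage has cumulative input $A_t$ and cumulative output $O_t$, then $O_t=O_{t-1}+Q(A_t-O_{t-1})$. Since $|Q(y)-y|\le1$ for $|y|\le h_K$, and $Q(y)=\pm h_K$ otherwise,

$$\min\{O_{t-1}+h_K,\ A_t-1\}\le O_t\le\max\{O_{t-1}-h_K,\ A_t+1\}.\tag{6}$$

**Lemma 5.** *Every lift satisfies $H\le\gamma h_KT$ and $H\le C_1\bar\varepsilon\eta T$.*

*Proof.* On the event $\max_{t\le T}|q_t|\le H/\gamma$, we have $|\partial_qF(x_t)|\ge\gamma/2$ for all $t>T/2$. The average squared gradient is then at least $25\varepsilon/8$, so this event has probability below $1/2$. As $|q_t|\le h_KT$ always, the first bound follows. Markov's inequality also gives

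$$H\le2\gamma\,\mathbb E\max_t|q_t|.$$

Apply (6) at each worker and then at the server. In the $q$-coordinate this gives

$$\max_t|q_t|\le2+\frac\eta N\sum_i\max_t\Big|\sum_{k\le t}u_k^{(i)}\Big|.$$

Fix a worker. Let $m_t^\circ,v_t^\circ$ be the moments produced by the pure noise $\xi_t/2$, with the same initialization. Then $v_t^\circ\ge ct/T$ is deterministic. Since $|g_t-\xi_t/2|\le\gamma$, we have $|m_t-m_t^\circ|\le\gamma$ and $|v_t/v_t^\circ-1|\le5\gamma$. Therefore

$$\sum_t\big|u_t-m_t^\circ/\sqrt{v_t^\circ}\big|\le C\gamma\sum_t\sqrt{T/t}\le C\gamma T.$$

Moreover,

$$\sum_{k\le t}\frac{m_k^\circ}{\sqrt{v_k^\circ}}=\frac{1-\beta}2\sum_{j\ge0}\beta^j\sum_{j<k\le t}\frac{\xi_{k-j}}{\sqrt{v_k^\circ}}.$$

By Doob's inequality, each inner sum has expected maximal absolute value at most $C\sqrt{T\log(eT)}$. Combining these estimates gives $H\le4\gamma+C\bar\varepsilon\eta T$. Finally, $4\gamma\le H/2$. ∎

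The triple $\phi=0$, $R\equiv H=1/16$ is a lift. Hence

$$16\gamma h_KT\ge1,\qquad16C_1\bar\varepsilon\eta T\ge1.\tag{7}$$

From now on, $g_t,v_t,u_t$ refer to the $p$-coordinate. They agree across workers, because that coordinate has no noise. Since $Q\circ Q=Q$, the server forwards the common message unchanged. With $\hat p_{t+1}=-\eta\sum_{k\le t}u_k$, we get

$$p_{t+1}=p_t+Q^-(\hat p_{t+1}-p_t),$$

where $Q^-(y)=-Q(-y)$ is again a rounding map on $M$. Thus (6) holds with $A_t=\hat p_{t+1}$ and $O_t=p_{t+1}$. If $g_1=\dots=g_t=-a<0$, then (2) and $v_0\le1/T$ give

$$\hat p_{t+1}-\hat p_t\ge(1-\beta)\eta\sqrt{\frac T{a^{-2}+t}}.\tag{8}$$

The first construction uses a backlog above the top level.

**Lemma 6.** $\ \eta\le C_2\bar\varepsilon h_K$.

*Proof.* Write $h=h_K$ and $\zeta=\min\{1,\eta/h\}$. We choose small constants $c_1,c_2\le1/6$, then a large $C_2$, and then $\varepsilon_0$. As $C_2\bar\varepsilon<1$, it suffices to rule out $\zeta>C_2\bar\varepsilon$. Assume this inequality, and set

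$$n=\lfloor c_1\zeta^2T\rfloor,\qquad n'=\lfloor c_2n\rfloor.$$

If $\zeta=1$, then $\zeta^2Th\ge1/(16\gamma)$ by (7). Otherwise $\zeta^2Th=\zeta\eta T\ge C_2/(16C_1)$. This quantity can therefore be made as large as required. Since $h\le1$, we may assume $n'h\ge2$ and $n'\ge c_1c_2\zeta^2T/4$. Put

$$a=\frac1{16\sqrt n},\qquad\nu=(1-\beta)\eta\sqrt{\frac T{257n}},\qquad X=(2n+n')h.$$

Since $\eta/\zeta\ge h$, a small $c_1$ ensures $\nu\ge10h$. In particular, $n\nu/2\ge X+2$.

*Construction.* Let $\phi(0)=0$ and

$$\phi'(p)=\begin{cases}-a,&p\le0,\\-a+\frac1{16}\operatorname{dist}(p,h\mathbb Z),&0\le p\le nh,\\-a\max\{0,\,nh+1-p\},&p\ge nh.\end{cases}$$

Across each of the $n$ cells of length $h$, $\phi$ changes by $h^2/64-ah\ge-16a^2$. Hence $\phi\ge-16na^2-2a\ge-1$. Let $R(0)=0$ and

$$R'(p)=\tfrac1{16}\max\big\{0,\ \min\{1,\ p-2nh,\ X-p\}\big\}.$$

With $H=R(X)=(n'h-1)/16\ge n'h/32$, the triple is admissible.

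*Trajectory.* For $t\le n$, induction with (8) gives $g_t=-a$, $\hat p_{t+1}\ge t\nu$ and $p_{t+1}=th$. We claim that for every $t\ge n$,

$$\hat p_{t+1}\ge n\nu/2,\qquad p_{t+1}=th\ \text{ if }t\le2n+n',\qquad p_{t+1}\ge X\ \text{ otherwise}.$$

Suppose the claim holds before step $t$. The only positive gradients seen so far are those at the points $(2n+k)h$ with $0<k<n'$. Call them $G_k$. They occur once each, in order.

The function $R'$ is concave on $[2nh,X]$ and vanishes at $2nh$, and the factor multiplying it in (5) lies in $[1,3]$. Hence $G_j\ge jG_k/(3k)$ for $j\le k$. By (2), the second moment at the time of $G_k$ is at least $ckG_k^2/T$. Expanding the momentum and using (2) again,

$$\hat p_{n+1}-\hat p_{t+1}\le C\eta\sum_{j\le t}\frac{\max\{g_j,0\}}{\sqrt{v_j}}\le C\eta\sum_{k=1}^{n'}\sqrt{T/k}\le C\eta\sqrt{Tn'}.$$

For small $c_2$ this is at most $n\nu/2$. So $\hat p_{t+1}\ge n\nu/2\ge X+2$. If $p_t<X$, the next move is exactly $h$. If $p_t\ge X$, then (6) gives $p_{t+1}\ge X$. This proves the claim.

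Since $2n+n'\le T/2$, we have a lift with $H\ge c_1c_2\zeta^2Th/128$. If $\zeta=1$, this contradicts $H\le\gamma hT$ for small $\varepsilon$. If $\zeta<1$, then $\zeta^2Th>C_2\bar\varepsilon\eta T$, which contradicts $H\le C_1\bar\varepsilon\eta T$ for large $C_2$. ∎

We can now replace $\bar\varepsilon$ by $\varepsilon$. Lemma 6 and (7) give $T\bar\varepsilon^2\ge c$, so $T\bar\varepsilon\ge c\log(eT)$. With $J=\varepsilon T/\log(eT)$, this reads $J+\sqrt J\ge c$. Hence $\bar\varepsilon=\varepsilon(1+J^{-1/2})\le C\varepsilon$. There is thus a constant $C_3$ such that

$$H\le C_3\varepsilon\eta T\ \text{ for every lift},\qquad16C_3\varepsilon\eta T\ge1,\qquad\eta\le C_3\varepsilon h_K.\tag{9}$$

In particular, $16C_3^2\varepsilon^2T\ge1$.

The second construction uses the intervals that the iterate jumps over.

**Lemma 7.** *There is a constant $C_4$ such that $\lfloor z\rfloor_M\ge c\eta z/\varepsilon$ whenever $2C_4\varepsilon\le z\le1$.*

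*Proof.* Put

$$\zeta=\frac{C_4\varepsilon}z\le\frac12,\quad n=\lfloor\zeta^2T\rfloor,\quad a=\frac z{8000},\quad\nu=\frac{(1-\beta)\eta}{2\zeta},\quad X=\frac{\zeta^2T\nu}2=\frac{(1-\beta)C_4\varepsilon\eta T}{4z}.$$

By (9), a large $C_4$ ensures

$$a^{-2}\le\zeta^2T,\qquad\nu\le h_K,\qquad X\ge5,\qquad aX>C_3\varepsilon\eta T.\tag{10}$$

Then $n\nu\ge2X-1\ge X+4$. Write $h=\lfloor z\rfloor_M$. We assume $h\le\nu/16$ and derive a contradiction.

*Step 1: a reference path.* Let $\phi(0)=0$. Let $\phi'$ equal $-a$ up to $X+2$, rise linearly to $0$ at $X+3$, and vanish afterwards. Run the method on $\phi$ alone, and let $P$ be the deterministic set of visited points $p_t$. All gradients are nonpositive, so $\hat p_t$ is nondecreasing, and (6) gives $p_t\le\hat p_t+1$.

Fix $Y\in[4,X]$, and let $t_Y$ be the first $t$ with $p_{t+1}\ge Y+2$. For $t\le\min\{n,t_Y\}$, all gradients so far equal $-a$. Hence $\hat p_{t+1}-\hat p_t\ge\nu$ by (8), and $p_{t+1}\ge t\nu-1$ by (6) and induction. It follows that

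$$t_Y\le(Y+4)/\nu\le\min\{n,\ 2Y/\nu\}.$$

For $t>t_Y$ we have $\hat p_t\ge Y+1$, so (6) gives $p_t\ge Y$.

*Step 2: backward moves.* Consider the first $t_Y$ moves, and call $\hat p_t-p_t$ the lag. The increments of $\hat p$ are positive. So a negative move requires a negative lag, and a nonpositive move increases the lag by at least its length. Ignore zero moves, and split the rest into blocks, each consisting of one positive move and the negative moves that follow it.

A move $h_1$ leaves a lag of at least $-h_1$. A following negative move must be $-h_1$, and it makes the lag positive. Such a block is therefore $(h_1)$ or $(h_1,-h_1)$.

A move $h_k$ with $k\ge2$ leaves a lag of at least $-(h_k-h_{k-1})/2$. The negative moves in its block thus have length at most $h_{k-1}$, and the last one leaves a lag of at most $\max\{h_1,h_{k-1}/2\}$. Their total length is at most

$$\frac{h_k-h_{k-1}}2+\max\Big\{h_1,\frac{h_{k-1}}2\Big\}\le\frac{h_k+h_1}2\le\frac34h_k.$$

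The total variation of this block is at most seven times its net displacement.

Delete all blocks $(h_1,-h_1)$, and let $P'$ be the set visited by the remaining path. That path has total variation at most $7(Y+3)\le13Y$, and

$$\{p_1,\dots,p_{t_Y+1}\}\subset P'\cup(P'+h_1).$$

*Step 3: unvisited ground.* Every move has length at most $h$ or greater than $z$. The remaining path has at most $13Y/z$ long moves, and its short moves have total length at most $ht_Y\le Y/8$. So $P'\cup(P'+h_1)$ is covered by at most $28Y/z$ intervals of total length at most $Y/4$.

All other points of $P\cup\{X\}$ are at least $Y$. The part of $[0,Y]$ within distance $z/250$ of $P\cup\{X\}$ therefore has measure at most

$$\frac Y4+\frac{56Y}{250}+\frac z{250}\le\frac Y2.$$

*Step 4: the lift.* Let $R(0)=0$. Set $R'(p)=\frac1{16}\min\{1,\operatorname{dist}(p,P\cup\{X\})\}$ on $[0,X]$, and $R'=0$ elsewhere. Since $0\in P$, $R'$ is $\frac1{16}$-Lipschitz. Step 3 gives $R(Y)\ge aY$ for every $Y\in[4,X]$. Hence $\phi+R\ge-4a$, and by (9) and (10),

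$$H:=R(X)\ge aX>C_3\varepsilon\eta T\ge1/16.$$

The triple is admissible. Because $R'$ vanishes on $P$, induction shows that the $p$-coordinate of the run on (5) follows the reference path, whatever the noise. That path stays in $[X,\infty)$ after time $n\le T/4$. We have built a lift that violates (9).

Thus $h>\nu/16=(1-\beta)\eta z/(32C_4\varepsilon)$. ∎

**Proof of Theorem 2.** If $T>1/v_0$, there is nothing to prove. Otherwise Lemma 7 and (9) give

$$\frac z{\lfloor z\rfloor_M}\le\frac{C\varepsilon}\eta\le C\varepsilon^2T\qquad\text{for }2C_4\varepsilon\le z\le1.$$

Take the supremum over $z$. ∎

## Appendix C. Proofs of the Corollaries

**Proof of Corollary 1.** Take $K=2^{b-1}$, $\rho=\max\{2,r^{-1/K}\}$ and $M=\{\rho^{-K},\dots,\rho^{-1}\}$, with $r$ as in Theorem 1. Then

$$\rho_M(r)\le\rho\le2+(B\ell/\kappa)^{2^{-b}}.\tag{11}$$

Theorem 1 and $\kappa\ge\varepsilon^2$ give the upper bounds. If $v_0\ge\varepsilon^{2/3}$, then $\kappa^{-3/2}\le\varepsilon^{-2}$, which gives the one-bit statement.

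Conversely, let $M$ have $K$ levels, and suppose $\rho_M(r')$ is finite. Starting from $\lfloor r'\rfloor_M\le r'$ and passing through the higher levels, we reach $1$ in at most $K$ steps. Each step has ratio at most $\rho_M(r')$, so $\rho_M(r')\ge(r')^{-1/K}$. Apply Theorem 2 with $r'=C\varepsilon$, $K\le2^{b-1}$ and $1/v_0\ge\varepsilon^{-3}$. ∎

**Proof of Corollary 2.** With $K=2^{b-1}$ and $h=\min\{r,1/K\}$, we have $\rho_M(r)\le\max\{2,1/(Kr)\}$, and Theorem 1 applies. Conversely, a finite value of $\rho_M(C\varepsilon)$ forces $h\le C\varepsilon$. Hence $\rho_M(C\varepsilon)\ge\max\{1,1/(CK\varepsilon)\}$, and Theorem 2 applies. ∎

**Proof of Corollary 3.** Put $\tau=\varepsilon^2/\kappa\le1$. Then $\kappa=\tau(\varepsilon+\sqrt{v_0})^2\ge\tau v_0$. If $2^b\ge2\ell/\log\ell$, inequality (11) gives

$$\tau\rho_M(r)\le2+\sqrt{B\ell}\;v_0^{-2^{-b}}\le2+\sqrt B\,\ell.$$

By Theorem 1, $T_b(\varepsilon,v_0)\le C_*\ell^2\varepsilon^{-2}$ for every $\varepsilon$, provided $C_*$ is large.

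Conversely, suppose this bound holds for every $\varepsilon$, and take $\varepsilon=v_0^{1/3}$. Corollary 1 gives

$$c\exp\big(2^{1-b}(\ell-1)/3\big)\le C_*\ell^2.$$

For small $v_0$, this forces $2^b\ge c\,\ell/\log\ell$. ∎
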